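\documentclass{llncs}
\usepackage{amsmath,amssymb}
\usepackage[ruled]{algorithm2e}
\usepackage[round]{natbib}

\newcommand{\real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sw}{\mathcal{S}}
\newcommand{\Lw}{\mathcal{L}}
\newcommand{\Qw}{\mathcal{Q}}
\newcommand{\Ww}{\mathcal{W}}
\newcommand{\Fw}{\mathcal{F}}
\newcommand{\Aw}{\mathcal{A}}
\newcommand{\hl}{\hat{\ell}}
\newcommand{\hL}{\widehat{L}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title{The Minimax Regret of Online Combinatorial Optimization on Every Decision Set}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study online linear optimization over a finite decision set against a non-oblivious environment. The feedback may be full information, semi-bandit, full bandit, or any other linear observation that reveals the learner's own loss. For every decision set and every symmetric convex body of losses, we prove that the minimax regret after $T$ rounds is $(\rho+o(1))\sqrt T$, where $\rho$ is the value of a convex program over concave functions on the convex hull of the decision set. This regret is attained, leading constant included, by Follow-the-Regularized-Leader (FTRL) run on unbiased loss estimates. Thus the standard recipe for designing bandit algorithms is universal. For combinatorial problems with full bandit feedback, the ordinary least-squares estimate is within a factor $\pi$ of optimal. We also evaluate $\rho$ for classical problems with losses in $[0,1]$. It lies between $\sqrt d-1$ and $\sqrt d$ for the $d$-armed bandit, and between $\sqrt{md}-m$ and $\sqrt{md}$ for choosing $m$ out of $d$ arms with semi-bandit feedback.

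\medskip\noindent\textbf{Keywords:} minimax regret, bandit problems, follow-the-regularized-leader, loss estimation, combinatorial optimization
\end{abstract}

\section{Introduction}
This paper is about the repeated game of Figure~\ref{fig:protocol}. In round $t$, a learner picks an action $V_t$ from a decision set $\Sw\subset\real^d$ with $N\ge2$ elements, while an environment picks a loss vector $\ell_t$ from a set $\Lw$. The environment is \emph{non-oblivious}: it may randomize and react to $V_1,\dots,V_{t-1}$. As in \citet{NB13} and \citet{ABL14}, the learner is judged by its \emph{regret}
\[
R_T=\max_{v\in\Sw}\ \E\sum_{t=1}^T(V_t-v)^\top\ell_t .
\]
The \emph{minimax regret} $R_T^*$ is the infimum over learners of the supremum of $R_T$ over environments.

\begin{figure}[t]
\centering
\fbox{\begin{minipage}{0.94\textwidth}
\textbf{Known to both sides}: actions $\Sw$, losses $\Lw$, matrices $(P_v)_{v\in\Sw}$, horizon $T$.\\
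\textbf{In round $t=1,\dots,T$:}
\begin{enumerate}
\item Based on the past, the environment selects $\ell_t\in\Lw$.
\item Based on its past actions and observations, the learner draws $V_t\in\Sw$.
\item The learner pays $V_t^\top\ell_t$ and sees $P_{V_t}\ell_t$.
\end{enumerate}
\end{minipage}}
\caption{Online linear optimization with linear feedback.}\label{fig:protocol}
\end{figure}

We make two assumptions. First, $\Lw$ is compact, convex, symmetric about the origin and has non-empty interior. Second, each $v$ lies in the row space of $P_v$, so that the learner sees its own loss. We write $\sigma=\max_{v,\ell}|v^\top\ell|$. The main example is the \emph{combinatorial setting}, in which $\Sw\subseteq\{0,1\}^d$, every action has exactly $m$ ones, and losses lie in $[0,1]^d$. Subtracting $1/2$ from all coordinates of the loss changes neither the regret nor the information available, so there $\Lw=[-\frac12,\frac12]^d$. The choices $P_v=I$, $P_v=\diag(v)$ and $P_v=v^\top$ give \emph{full information}, \emph{semi-bandit} and \emph{full bandit} feedback.

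The case $m=1$ with semi-bandit feedback is the $d$-armed bandit. \citet{ACFS02} proved an upper bound of $O(\sqrt{dT\log d})$ for their Exp3 algorithm, and a lower bound of $\frac1{20}\sqrt{dT}$ for $T\ge d$. \citet{AB10} removed the logarithm. The best upper bound we know of is $\sqrt{2dT}$, due to \citet{LS19}; \citet{ZL19} reached it, up to an additive term, by mirror descent. For general $m$, attention has mostly gone to the worst decision set. Its regret is of order $\sqrt{mdT}$ under semi-bandit feedback \citep{ABL14} and, up to logarithms, $m^{3/2}\sqrt{dT}$ under full bandit feedback \citep{BCK12,CHK17}. \citet{NB13} obtained an efficient semi-bandit algorithm by combining perturbed leaders with geometric resampling. \citet{Wei26} recently obtained $\sqrt T$ regret with perturbed leaders under full bandit feedback.

As \citet{NB13} point out, most bandit algorithms follow one recipe: estimate the loss vector, then hand the estimate to a full-information method. It is natural to ask how well one can do on a \emph{given} decision set, and whether the recipe ever stands in the way. The answers available so far are partial.
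\begin{itemize}
\item Under full information, \citet{SST11} showed that mirror descent with a suitable regularizer is always optimal up to logarithms. Exact constants for prediction with expert advice are described by differential equations \citep{Cov65,DK20}. Under partial information, \citet{BEZ23} derive regret bounds from an equation on a space of measures.
\item Under bandit feedback, the regret depends on the geometry of the decision set in a delicate way. \citet{BCL18} show this for $\ell_p$ balls. Matching bounds have been found one family at a time; see \citet{BCC26} for a recent example.
\item \citet{LG21} turn any bound on the information ratio into a mirror descent algorithm. \citet{FRSS22} give upper and lower bounds for general problems, but these are separated by a factor that grows with $\log N$, which can be of order $d$.
\end{itemize}
We show that \emph{the recipe loses nothing, not even a constant factor}. For every problem satisfying our assumptions, $R_T^*/\sqrt T$ converges, its limit is the value of a convex program, and the limit is attained by Follow-the-Regularized-Leader (FTRL) on the convex hull of $\Sw$ with unbiased loss estimates (Theorem~\ref{thm:main}). Under full bandit feedback, we reduce the program to an affine invariant of the convex hull, at the price of a factor $\pi$ (Theorem~\ref{thm:bandit}). Under semi-bandit feedback, we solve the program up to a lower-order term for several standard families (Theorem~\ref{thm:semi}). In particular, the minimax regret of the $d$-armed bandit is $(\sqrt d-O(1))\sqrt T$ for large $T$.

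\section{The variance of loss estimates}\label{sec:var}
Consider first the $d$-armed bandit. FTRL proposes a point $x$ of the simplex, draws arm $i$ with probability $x_i$, and estimates the loss by $\hl=e_i\ell_i/x_i$. If the regularizer has Hessian $M$ at $x$, then the round costs about $\frac12\E[\hl^\top M^{-1}\hl]$. On a general decision set there are many ways to sample and to estimate. We will need the best one.

Let $K$ be the convex hull of $\Sw$ and $\Omega$ its relative interior. Let $E$ be the span of $\Sw-\Sw$, let $k=\dim E$, and let $\ell_E$ be the orthogonal projection of $\ell$ on $E$. Hessians of functions on $\Omega$ are quadratic forms on $E$. For such a form $M$ we write $\|h\|_M^2=h^\top Mh$, and we extend $M^{-1}$ by zero on $E^\perp$. The set of distributions on $\Sw$ with mean $x$ is $\Lambda(x)$. The letter $C$ denotes absolute constants that may change from line to line.

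A \emph{scheme} at $x\in\Omega$ consists of $\lambda\in\Lambda(x)$ and Borel functions $g_v$ with values in $E$ such that
\[
\sum_{v}\lambda_v\,g_v(P_v\ell)=\ell_E\qquad\text{for all }\ell\in\Lw .
\]
For $M\succ0$, the \emph{cost} of the scheme is $\sup_{\ell\in\Lw}\sum_v\lambda_v\|g_v(P_v\ell)\|_{M^{-1}}^2$. We let $\Qw(x,M)$ be the infimum of the cost over all schemes at $x$. For singular $M\succeq0$ we set $\Qw(x,M)=\sup_{s>0}\Qw(x,M+sI)$, and we extend similar functions in the same way.

By Alexandrov's theorem, a concave function has a second-order expansion at almost every point. This allows the following definition.

\begin{definition}\label{def:rho}
A bounded concave function $u:\Omega\to[0,\infty)$ is \emph{admissible} if
\begin{equation}\label{eq:adm}
\Qw\bigl(x,-\nabla^2u(x)\bigr)\le u(x)\qquad\text{for almost every }x\in\Omega .
\end{equation}
We define $\rho=\inf\{\sup u: u\text{ is admissible}\}$.
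\end{definition}

To see where \eqref{eq:adm} comes from, use the regularizer $-\sqrt n\,u$ when $n$ rounds remain. A round then costs about $\Qw/(2\sqrt n)$, and shrinking the regularizer returns about $u/(2\sqrt n)$. For two experts with full information, \eqref{eq:adm} reads $-uu''\ge1$ on $(0,1)$. The corresponding equation is familiar from \citet{MZ76}, and it gives Cover's constant $1/\sqrt{2\pi}$.

Our first lemma describes $\Qw$ from the side of the environment. A \emph{test distribution} is a symmetric distribution $\nu$ on $\Lw$ whose support is finite and spans $\real^d$. Write $\Pi_vf=\E_\nu[f\mid P_v\ell]$ and
\[
\Psi_\nu(\lambda,M)=\sup_f\ \E_\nu\Bigl[2f^\top\ell-\sum_v\lambda_v\|\Pi_vf\|_M^2\Bigr],
\]
where $f$ ranges over $E$-valued functions of $\ell$. The objective is concave and invariant under $f(\ell)\mapsto-f(-\ell)$, so odd functions $f$ suffice. The lemma is an infinitesimal relative of the duality of \citet{LG21}.

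\begin{lemma}\label{lem:dual}
For $x\in\Omega$ and $M\succ0$, we have $\Qw(x,M)=\sup_\nu\inf_{\lambda\in\Lambda(x)}\Psi_\nu(\lambda,M)$, where $\nu$ ranges over test distributions.
\end{lemma}
\begin{proof}
We first claim that, with $\min\emptyset=\infty$,
\begin{equation}\label{eq:gm}
\Psi_\nu(\lambda,M)=\min\Bigl\{\sum_v\lambda_v\E_\nu\|g_v\|_{M^{-1}}^2:\ \sum_v\lambda_vg_v(P_v\ell)=\ell_E\ \ \nu\text{-a.s.}\Bigr\}.
\end{equation}
For feasible $g$ we have $2\E_\nu f^\top\ell=2\sum_v\lambda_v\E_\nu(\Pi_vf)^\top g_v$, so ``$\le$'' follows from $2a^\top b\le\|a\|_M^2+\|b\|_{M^{-1}}^2$. If $\Psi_\nu$ is finite, its quadratic objective has a maximizer $f$. The first-order condition says that $g_v=M\Pi_vf$ is feasible, and this $g$ gives equality. This proves \eqref{eq:gm}, and with it the direction ``$\ge$'' of the lemma.

For the converse, let $c$ exceed the right-hand side of the lemma. Fix $\alpha\in(0,1)$ and a fully supported $\lambda^0\in\Lambda(x)$, and let $\Lambda_\alpha=\{\lambda\in\Lambda(x):\lambda\ge\alpha\lambda^0\}$. Replacing $\lambda$ by $(1-\alpha)\lambda+\alpha\lambda^0\in\Lambda_\alpha$ increases $\Psi_\nu$ by a factor of at most $1/(1-\alpha)$.

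Fix a finite symmetric spanning set $\Lw_0\subset\Lw$. In the variables $h_v=\lambda_vg_v$, unbiasedness on $\Lw_0$ is a linear constraint. The objective $\sum_v\E_\nu\|h_v\|^2_{M^{-1}}/\lambda_v$ is finite and convex in $(\lambda,h)$ for $\lambda\in\Lambda_\alpha$, and linear in $\nu$. Its infimum is bounded by \eqref{eq:gm} for symmetric $\nu$ with support $\Lw_0$. Since the objective is non-negative, mixing with the uniform distribution extends this bound to all symmetric $\nu$ on $\Lw_0$. By the minimax theorem, one pair $(\lambda,g)$ makes the objective at most $c/(1-\alpha)$ for all such $\nu$. Replace each $g_v$ by its odd part. This keeps unbiasedness, and the new second moment at $\ell$ is at most the average of the old ones at $\pm\ell$. It is therefore at most $c/(1-\alpha)$ at each $\ell\in\Lw_0$.

The values of $g$ lie in a ball that does not depend on $\Lw_0$, because $\lambda\ge\alpha\lambda^0$. By Tychonoff's theorem, a single bounded pair $(\lambda,g)$ works for all $\ell\in\Lw$. We extend $g_v$ by zero outside $P_v\Lw$.

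It remains to make $g$ measurable. By the invariant Hahn--Banach theorem of Agnew and Morse \citep[see][]{Lax02}, the Lebesgue integral on $\real^d$ extends to a positive translation-invariant linear functional on all bounded functions of bounded support. Using this extension and an even Lipschitz density $\chi$ supported in $\alpha\Lw$, put
\[
\tilde g_v(y)=\frac1{1-\alpha}\int g_v\bigl((1-\alpha)y+P_vz\bigr)\chi(z)\,dz .
\]
For $y=P_v\ell$, translation moves the dependence on $\ell$ into $\chi$, so $\tilde g_v$ is continuous on the range of $P_v$. Since $\Lw$ is convex, $(\lambda,\tilde g)$ is a scheme, and by Jensen's inequality its cost is at most $c/(1-\alpha)^3$. Now let $\alpha\to0$.\qed
\end{proof}

One scheme is always available. If $\lambda\in\Lambda(x)$ has a covariance $\Sigma_\lambda$ that is invertible on $E$, then the \emph{least-squares} estimate
\begin{equation}\label{eq:ls}
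g_v=\Sigma_\lambda^{-1}(v-x)\,v^\top\ell
\end{equation}
is unbiased and has cost at most $\sigma^2\tr(M^{-1}\Sigma_\lambda^{-1})$. Hence $\Qw\le\sigma^2\Ww$, where
\[
\Ww(x,M)=\inf_{\lambda\in\Lambda(x)}\tr\bigl(M^{-1}\Sigma_\lambda^{-1}\bigr).
\]

\begin{lemma}\label{lem:prop}
Let $\Fw$ be $\Qw/\sigma^2$ or $\Ww$. On $\Omega\times\{M\succ0\}$ the following hold.
\begin{enumerate}
\item[(a)] $\Fw$ is non-increasing in $M$, and $\Fw(x,cM)=\Fw(x,M)/c$ for $c>0$.
\item[(b)] If $\{x+h:h\in E,\ \|h\|_M\le1\}\subseteq K$, then $\Fw(x,M)\le k^2$.
\item[(c)] If $M^{-1}\preceq M_1^{-1}+M_2^{-1}$, then $\sqrt{\Fw(x,M)}\le\sqrt{\Fw(x,M_1)}+\sqrt{\Fw(x,M_2)}$.
\item[(d)] $\Fw$ is finite and jointly convex, and hence continuous.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) is immediate. For (b), average the decompositions into actions of the $2k$ endpoints of the axes of the ellipsoid. This gives $\lambda\in\Lambda(x)$ with $\Sigma_\lambda\succeq M^{-1}/k$. Finiteness follows from (a) and (b).

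The infima in Lemma~\ref{lem:dual} and in the definition of $\Ww$ may be restricted to fully supported $\lambda$. For such $\lambda$, both objectives have the form
\begin{equation}\label{eq:trace}
\tr\bigl(M^{-1}X^*A_\lambda^{-1}X\bigr),\qquad A_\lambda=\sum_v\lambda_vA_v,\quad A_v\succeq0 .
\end{equation}
For $\Psi_\nu$, take $A_v=\Pi_v$, acting on the sum of the ranges of these projections in $L^2(\nu)$, and let $Xh$ be the function $\ell\mapsto h^\top\ell$. This function lies in that sum for $h\in E$, because $v^\top\ell$ is a function of $P_v\ell$. For $\Ww$, fix $v_0\in\Sw$ and take $A_v=(1,v-v_0)(1,v-v_0)^\top$ on $\real\times E$ and $Xh=(0,h)$.

Mixing near-optimal distributions for $M_1$ and $M_2$ with weights $\alpha$ and $1-\alpha$ in \eqref{eq:trace} gives $\Fw(x,M)\le\Fw(x,M_1)/\alpha+\Fw(x,M_2)/(1-\alpha)$. Optimizing $\alpha$ proves (c). Finally, \citet{And79} proved that $(M,A)\mapsto M^{-1}\otimes A^{-1}$ is jointly convex on pairs of positive definite matrices. So \eqref{eq:trace} is jointly convex in $(\lambda,M)$. Convexity survives minimization over $\lambda$ with a given mean, and a supremum over $\nu$.\qed
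\end{proof}

By part (d), Definition~\ref{def:rho} is a convex program. Convexity also lets us smooth its feasible points, a device known from the numerical analysis of Bellman equations \citep{Kry00}. A \emph{mollifier} is a smooth even probability density of compact support.

\begin{lemma}\label{lem:moll}
Let $O$ be an open convex subset of an affine space. Let $\Fw\ge0$ be finite and convex on $O\times\{M\succ0\}$, and non-increasing in $M$. Consider the inequality $\Fw(x,-\nabla^2u(x))\le u(x)$ for concave $u$.
\begin{enumerate}
\item[(a)] If $u$ satisfies it almost everywhere and $\chi$ is a mollifier, then $u*\chi$ satisfies it wherever it is defined.
\item[(b)] If concave functions $u_j$ satisfy it almost everywhere on open sets exhausting $O$, and $u_j\to u$ locally uniformly, then $u$ satisfies it almost everywhere.
\end{enumerate}
\end{lemma}
\begin{proof}
The distributional Hessian of $-u$ is a positive semidefinite measure, whose absolutely continuous part has density $-\nabla^2u$ \citep[Chapter~6]{EG92}. Thus $-\nabla^2(u*\chi)\succeq(-\nabla^2u)*\chi$. Part (a) is now Jensen's inequality for the continuous functions $\Fw(x,M+sI)$, $s>0$. In (b), $u_j*\chi\to u*\chi$ locally in $C^2$, so $u*\chi$ satisfies the inequality. When $\chi$ is rescaled to a point, $\nabla^2(u*\chi)\to\nabla^2u$ almost everywhere.\qed
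\end{proof}

\section{An optimal algorithm for every decision set}\label{sec:main}
Scaling $\Lw$ scales $R_T^*$ and $\rho$ by the same factor, so we describe the algorithm and give the proofs for $\sigma=1$.

Like \citet{AHR08}, we use a self-concordant barrier to control the boundary of $K$. Let $b$ be the entropic barrier, that is, the Legendre transform of $\theta\mapsto\log\int_Ke^{\theta^\top y}dy$, shifted so that $\min b=b(x_0)=0$. \citet{BE15} show that $b$ is a self-concordant barrier with parameter $O(k)$. Write $\|h\|_x=\|h\|_{\nabla^2b(x)}$. We use three facts.
\begin{enumerate}
\item[(B1)] If $\|h\|_x<1$, then $x+h\in\Omega$. If $\|h\|_x\le\frac12$, then $\|\cdot\|_x$ and $\|\cdot\|_{x+h}$ agree within a factor $2$.
\item[(B2)] $b(v+(x_0-v)/T)\le Ck\log T$ for all $v\in K$.
\item[(B3)] In the norm $\|\cdot\|_x$, the derivatives of $b$ at $x$ of orders $3$, $4$ and $5$ are bounded by $\poly(k)$.
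\end{enumerate}
The first two hold for every such barrier \citep{NN94}. For (B3), the derivatives of the conjugate $b^*$ are cumulants of a log-concave law. In any direction, the $j$th cumulant of such a law is at most a constant $C_j$ times the $j$th power of the standard deviation. Differentiating $\nabla^2b(x)=\nabla^2b^*(\nabla b(x))^{-1}$ transfers these bounds to $b$.

Let $u$ be admissible, $H=\max\{1,\sup u\}$ and $\alpha\in(0,\frac12]$. Lemma~\ref{lem:smooth} below provides a $C^3$ function $w:\Omega\to[0,\sup u]$ such that $M=-\nabla^2w+3\alpha\nabla^2b$ satisfies, at every $x\in\Omega$,
\begin{align}
M(x)&\succeq\alpha\nabla^2b(x),\label{eq:s1}\\
\Qw(x,M(x))&\le w(x)+\alpha,\label{eq:s2}\\
M(x+h)&\succeq(1-\alpha)M(x)\quad\text{whenever }\|h\|_x\le\delta_1=\bigl(\alpha/(kH)\bigr)^C.\label{eq:s3}
\end{align}
Algorithm~\ref{alg:ftrl} runs FTRL with a regularizer built from $w$.\footnote{To make the choice of scheme measurable in $x_t$, take it at a nearby point of a fixed countable dense set. By continuity, this changes the bounds arbitrarily little.} Its learning rate $1/\beta_t$ increases as the end of the game approaches.

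\begin{algorithm}[t]
\caption{FTRL with minimum-variance estimates}\label{alg:ftrl}
\textbf{Input}: horizon $T$, parameter $\alpha$, function $w$\;
Set $\gamma=T^{-2/3}$, $\beta_t=\sqrt{(1+\alpha)T-t}$, $\psi_t=-\beta_tw+3\alpha\beta_0b$ and $\hL_0=0$\;
\For{$t=1,\dots,T$}{
$x_t=\argmin_{x\in\Omega}\{x^\top\hL_{t-1}+\psi_t(x)\}$\;
Take a scheme $(\lambda,g)$ at $x_t$ whose cost for $M(x_t)$ is at most $w(x_t)+2\alpha$\;
Draw $V_t$ from $\lambda'$, where $\lambda'_v=(1-\gamma)\lambda_v+\gamma/N$\;
$\hl_t=(\lambda_{V_t}/\lambda'_{V_t})\,g_{V_t}(P_{V_t}\ell_t)$ and $\hL_t=\hL_{t-1}+\hl_t$\;
}
\end{algorithm}

\begin{theorem}\label{thm:main}
For every decision set, loss set and feedback satisfying our two assumptions, the infimum defining $\rho$ is attained, and
\[
\lim_{T\to\infty}\frac{R_T^*}{\sqrt T}=\rho .
\]
Moreover, if $\varepsilon\in(0,\frac12]$ and $T\ge(N/\varepsilon)^C$, then Algorithm~\ref{alg:ftrl} with suitable inputs guarantees $R_T\le(\rho+\varepsilon\sigma)\sqrt T$.
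\end{theorem}
The upper bound is a potential argument. The lower bound, Lemma~\ref{lem:lower}, extracts an admissible function from the game itself. We prove Lemmas~\ref{lem:smooth} and~\ref{lem:lower} after the theorem.

\begin{proof}
Fix an admissible $u$, and let $H$, $w$ and $M$ be as above. Choose $\alpha=\varepsilon/(C(H+k\log T))$ and suppose that $T\ge(NH/\varepsilon)^C$. Since $k<N$, a large enough exponent ensures
\begin{equation}\label{eq:large}
\gamma\le\alpha,\qquad \alpha^2T\ge1,\qquad \tfrac14\alpha\delta_1\sqrt T>\sqrt{6HN/\gamma}.
\end{equation}
Write $M_t=M(x_t)$, and let $\E_t$ denote expectation given the past and $\ell_t$. Since $\lambda_v/\lambda'_v\le1/(1-\gamma)$ and $\lambda'_v\ge\gamma/N$,
\begin{equation}\label{eq:est}
\E_t\hl_t=(\ell_t)_E,\qquad
\E_t\|\hl_t\|_{M_t^{-1}}^2\le\frac{w(x_t)+2\alpha}{1-\gamma},\qquad
\|\hl_t\|_{M_t^{-1}}^2\le\frac{6HN}\gamma .
\end{equation}

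We have $\nabla^2\psi_t\succeq\beta_tM\succ0$, and $\psi_t$ tends to infinity at the boundary, so $x_t$ is well defined. Let $\Phi_t(L)=\max_x\{-x^\top L-\psi_t(x)\}$, and let $D_t$ be the Bregman divergence of $\psi_t$. Then
\begin{equation}\label{eq:stab}
\Phi_t(\hL_t)-\Phi_t(\hL_{t-1})+x_t^\top\hl_t=\max_h\bigl\{-h^\top\hl_t-D_t(x_t+h,x_t)\bigr\}.
\end{equation}
On the ball $\|h\|_{x_t}\le\delta_1$, property \eqref{eq:s3} gives $D_t(x_t+h,x_t)\ge\frac12(1-\alpha)\beta_t\|h\|_{M_t}^2$. On the boundary of this ball, $\|h\|_{M_t}\ge\delta_1\sqrt\alpha$ by \eqref{eq:s1}. Since $\beta_t\ge\sqrt{\alpha T}$, the function maximized in \eqref{eq:stab} is negative there, by \eqref{eq:large} and \eqref{eq:est}. It is concave and vanishes at $h=0$, so its maximum lies inside the ball. Hence \eqref{eq:stab} is at most $\|\hl_t\|^2_{M_t^{-1}}/(2(1-\alpha)\beta_t)$.

Next, evaluating the objective of $\Phi_{t-1}$ at $x_t$ shows that
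\[
\Phi_t(\hL_{t-1})\le\Phi_{t-1}(\hL_{t-1})-(\beta_{t-1}-\beta_t)\,w(x_t),
\]
and $\beta_{t-1}-\beta_t\ge(1-\alpha)/(2\beta_t)$ because $\beta_t^2\ge1/\alpha$. Combining the two steps,
\[
\E_t\bigl[\Phi_t(\hL_t)-\Phi_{t-1}(\hL_{t-1})+x_t^\top\hl_t\bigr]
\le\frac1{2\beta_t}\Bigl(\frac{w(x_t)+2\alpha}{(1-\alpha)^2}-(1-\alpha)w(x_t)\Bigr)\le\frac{CH\alpha}{\beta_t}.
\]
We sum over $t$, using $\sum_t1/\beta_t\le2\sqrt T$ and $\Phi_0(0)\le\beta_0\sup u$. For $v\in\Sw$ and $v'=v+(x_0-v)/T$, fact (B2) gives $\Phi_T(\hL_T)\ge-v'^\top\hL_T-C\alpha\beta_0k\log T$. Since $x_t-v'\in E$, unbiasedness yields
\[
\E\sum_{t=1}^T(x_t-v')^\top\ell_t\le\bigl(\sup u+C\alpha(H+k\log T)\bigr)\sqrt T .
\]
Replacing $x_t$ by $V_t$ costs at most $2\gamma T=2T^{1/3}$, and replacing $v'$ by $v$ costs at most $2$. By our choice of $\alpha$, we get $R_T\le(\sup u+\varepsilon)\sqrt T$.

This proves $\limsup R_T^*/\sqrt T\le\rho$. Lemma~\ref{lem:lower} gives an admissible $u$ with $\sup u\le\liminf R_T^*/\sqrt T$. So the limit exists and equals $\rho=\sup u$. For this $u$, the guarantee of Exp3 gives $H=O(\sqrt{N\log N})$, so $T\ge(N/\varepsilon)^C$ suffices.\qed
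\end{proof}

Ordinary mollification cannot produce $w$, because it is undefined near the boundary of $K$. We mollify at the local scale of the barrier instead.

\begin{lemma}\label{lem:smooth}
For every admissible $u$ and $\alpha\in(0,\frac12]$, there is a $C^3$ function $w:\Omega\to[0,\sup u]$ satisfying \eqref{eq:s1}--\eqref{eq:s3}.
\end{lemma}
\begin{proof}
Let $\xi\in E$ have density $c_k(1-\|\xi\|^2)_+^4$. Here $c_k$ is $O(k^4)$ divided by the volume of the unit ball. With $\delta=(\alpha/(kH))^C\le\frac14$, define
\begin{align}
w(x)&=\E\,u\bigl(x+\delta\nabla^2b(x)^{-1/2}\xi\bigr)\notag\\
&=c_k\delta^{-k}\sqrt{\det\nabla^2b(x)}\int u(y)\bigl(1-\|y-x\|_x^2/\delta^2\bigr)_+^4\,dy .\label{eq:kernel}
\end{align}
This function does not depend on the inner product chosen on $E$. Neither does $\Qw$, if estimates are viewed as linear functionals on $E$. So we fix $x$ and assume $\nabla^2b(x)=I$. By (B3), the first two derivatives of $G=(\nabla^2b)^{-1/2}$ at $x$ are bounded by $\poly(k)$.

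For \eqref{eq:s1} and \eqref{eq:s2}, we may assume that $u$ is smooth and satisfies \eqref{eq:adm} everywhere on the ball of radius $\frac34$ around $x$. Indeed, Lemma~\ref{lem:moll}(a) gives uniform approximations of this kind, and by \eqref{eq:kernel} the corresponding $w(x)$ and $\nabla^2w(x)$ converge.

Put $Y=x+\delta\xi$ and $B=-\nabla^2u(Y)$, and define the random linear map $Jh=h+\delta G'[h]\xi$. The chain rule gives
\[
-h^\top\nabla^2w(x)h=\E\|Jh\|_B^2-\delta\,\E\bigl[\nabla u(Y)^\top G''[h,h]\xi\bigr].
\]
As $u$ is concave with values in $[0,H]$, we have $\|\nabla u(Y)\|\le2H$. So the last term is at most $\alpha\|h\|^2$ in absolute value. Also $\|J-I\|\le\delta\poly(k)$, and in particular $\|J\|^2\le2$. Therefore
\[
M(x)\succeq\E[J^\top BJ]+2\alpha I\succeq\E\widetilde M,\qquad\text{where }\widetilde M=J^\top(B+\alpha I)J .
\]
The first inequality gives \eqref{eq:s1}. Since $\|(B+\alpha I)^{-1}\|\le1/\alpha$,
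\[
\widetilde M^{-1}\preceq(B+\alpha I)^{-1}+\frac{\delta\poly(k)}\alpha\,I .
\]
The ball of radius $\frac12$ around $Y$ lies in $K$, so $\Qw(Y,I)\le4k^2$ by Lemma~\ref{lem:prop}(a,b). Part (c) of that lemma now gives
\[
\Qw(Y,\widetilde M)\le\Bigl(\sqrt{u(Y)}+\sqrt{\delta\poly(k)/\alpha}\Bigr)^2\le u(Y)+\alpha .
\]
Since $\E Y=x$, part (d) and Jensen's inequality give \eqref{eq:s2}.

Finally, differentiate the kernel in \eqref{eq:kernel} three times and use (B3). This bounds $\nabla^3w(x)$ by $H(k/\delta)^C$ in the norm $\|\cdot\|_x$, at every $x$. With (B1) and (B3) we obtain $M(x+h)\succeq M(x)-H(k/\delta)^C\|h\|_x\nabla^2b(x)$ for $\|h\|_x\le\frac12$. Together with \eqref{eq:s1}, this implies \eqref{eq:s3}.\qed
\end{proof}

\subsection{The lower bound}
We treat the comparator as a secret known only to the environment, as in the repeated games of \citet{AM95}. Second-order equations for such games go back to \citet{MZ76} and \citet{DeM96}. We pass to the limit by the method of \citet{BS91}. The limit is a function on the $(N-1)$-dimensional simplex, and we bring it down to $K$ by a partial maximization in the spirit of \citet{Kis78}.

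\begin{lemma}\label{lem:lower}
There is an admissible $u$ with $\sup u\le\underline\rho$, where $\underline\rho=\liminf_TR_T^*/\sqrt T$.
\end{lemma}
\begin{proof}
Let $\Delta$ be the simplex of distributions on $\Sw$, and $Z=\{h\in\real^\Sw:\sum_vh_v=0\}$. For $p\in\real^\Sw$ write $\bar p=\sum_vp_vv$. For a form $M\succ0$ on $Z$, define a form $M^\sharp\succ0$ on $E$ by
\[
\|e\|_{M^\sharp}^2=\min\bigl\{\|h\|_M^2:h\in Z,\ \bar h=e\bigr\}.
\]
The minimizer is $h=Je$ for a linear map $J$. The map $M\mapsto M^\sharp$ is monotone and concave. By Lemma~\ref{lem:prop}, the function $\Fw(p,M)=\Qw(\bar p,M^\sharp)$ therefore meets the conditions of Lemma~\ref{lem:moll} on the interior of $\Delta$.

\smallskip\noindent\emph{Step 1: a recursion.}
For an $n$-round learner $\Aw$, let $R_n(\Aw,v)\ge0$ be the supremum over environments of $\E\sum_{t\le n}(V_t-v)^\top\ell_t$. Put
\[
U_n(p)=\inf_\Aw\sum_vp_vR_n(\Aw,v),\qquad p\in\Delta .
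\]
This function is concave, and $0\le U_n\le R_n^*=O(\sqrt{nN\log N})$.

Let $(\nu_v)_{v\in\Sw}$ be finitely supported distributions on $\Lw$. Draw $v\sim q$ and then $\ell\sim\nu_v$, and let $q^a$ be the posterior law of $v$ given $P_a\ell$. We claim that
\begin{equation}\label{eq:rec}
U_n(q)\ge\min_{a\in\Sw}\E\bigl[(a-v)^\top\ell+U_{n-1}(q^a)\bigr].
\end{equation}
Suppose that $\Aw$ starts with the distribution $\lambda$, and continues as $\Aw^{a,y}$ after playing $a$ and seeing $y$. For the comparator $v$, the environment can draw $\ell_1\sim\nu_v$, observe $a$, and continue with a nearly worst strategy against $\Aw^{a,y}$. Hence
\[
R_n(\Aw,v)\ge\sum_a\lambda_a\,\E_{\nu_v}\bigl[(a-v)^\top\ell+R_{n-1}(\Aw^{a,P_a\ell},v)\bigr].
\]
Averaging over $v\sim q$ and conditioning on $P_a\ell$ proves \eqref{eq:rec}.

\smallskip\noindent\emph{Step 2: the limit.}
On the interior of $\Delta$, let $U=\liminf_nU_n/\sqrt n$. A lower limit of concave functions is concave, and $0\le U\le\underline\rho$. Fix a point $p$ at which $U$ has a second-order expansion. Fix $s>0$ and put $M=-\nabla^2U(p)+sI$. We will show that
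\begin{equation}\label{eq:lift}
\Qw(\bar p,M^\sharp)\le U(p).
\end{equation}

Let $\phi_0(q)=U(p)+\nabla U(p)^\top(q-p)-\frac12\|q-p\|_M^2$. On a small closed ball $D$ around $p$, we have $\phi_0<U$ except at $p$. Put $\phi(q,t)=\sqrt t\,\phi_0(q)-(t-1)^2$. Let $T\to\infty$ along a sequence with $U_T(p)/\sqrt T\to U(p)$, and let $(q_T,n_T)$ minimize
\[
U_n(q)/\sqrt T-\phi(q,n/T)\qquad\text{over }q\in D\text{ and integers }n\in[T/2,2T].
\]
The choice $(p,T)$ shows that the minimum is at most $o(1)$. The functions $U_n/\sqrt n$ are concave and uniformly bounded, so they are equicontinuous on $D$. Hence every limit point $(q,t)$ of $(q_T,n_T/T)$ satisfies $\sqrt t\,(U(q)-\phi_0(q))+(t-1)^2\le0$. It follows that $q_T\to p$ and $t_T:=n_T/T\to1$.

Fix a test distribution $\nu$, an odd $E$-valued function $f$ on its support, and $\mu\in\real^d$. Let $\omega(\ell)=\mu^\top(\E_\nu\ell\ell^\top)^{-1}\ell$, so that $\E_\nu\omega=0$ and $\E_\nu[\omega\ell]=\mu$. With $\eta=T^{-1/2}$ and $q=q_T$, define
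\[
\nu_v(\ell)=\nu(\ell)\Bigl(1+\eta\,\omega(\ell)-\eta\,\frac{(Jf(\ell))_v}{q_v}\Bigr).
\]
For large $T$ these are probability distributions. The marginal law of $\ell$ is $(1+\eta\omega)\nu$. Using $\E_\nu\ell=0$ and $\overline{Jf}=f$, we find
\[
\E(a-v)^\top\ell=\eta\bigl((a-\bar q)^\top\mu+\E_\nu f^\top\ell\bigr),\qquad
q^a=q-\eta\,\frac{J\Pi_af}{1+\eta\Pi_a\omega}.
\]
For large $T$, we have $q^a\in D$ and $n_T-1\ge T/2$. So \eqref{eq:rec} and the minimality of $(q_T,n_T)$ give
\[
\phi(q,t_T)\ge\min_a\E\bigl[\eta\,(a-v)^\top\ell+\phi(q^a,t_T-\eta^2)\bigr].
\]
Since $\E q^a=q$, we have $\E\phi(q^a,t)=\phi(q,t)-\frac12\sqrt t\,\E\|q^a-q\|_M^2$. Subtract $\phi(q,t_T-\eta^2)$, divide by $\eta^2$ and let $T\to\infty$. As $\partial_t\phi(p,1)=U(p)/2$, we obtain
\[
\min_a\Bigl\{(a-\bar p)^\top\mu+\E_\nu f^\top\ell-\tfrac12\E_\nu\|\Pi_af\|_{M^\sharp}^2\Bigr\}\le\tfrac12U(p).
\]
The expression in braces is concave in $(\mu,f)$. By the minimax theorem, there is one $\lambda\in\Delta$ for which its average over $a\sim\lambda$ is at most $U(p)/2$ for all $(\mu,f)$. Varying $\mu$ forces $\bar\lambda=\bar p$. Varying $f$ gives $\Psi_\nu(\lambda,M^\sharp)\le U(p)$. Since $\nu$ was arbitrary, Lemma~\ref{lem:dual} proves \eqref{eq:lift}. Thus $\Fw(p,-\nabla^2U(p))\le U(p)$ almost everywhere.

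\smallskip\noindent\emph{Step 3: from $\Delta$ to $K$.}
For small $\delta>0$, let $\Delta_\delta=\{p\in\Delta:\min_vp_v\ge\delta\}$. Take a mollifier $\chi$ on $Z$ supported in $\{\|h\|_\infty\le\delta/2\}$, and set
\[
U^\delta(p)=(U*\chi)(p)+\delta\sum_v\sqrt{p_v-\delta},\qquad p\in\Delta_\delta .
\]
In the interior of $\Delta_\delta$, this function is smooth with a negative definite Hessian. It satisfies $\Fw(p,-\nabla^2U^\delta)\le U^\delta$ by Lemma~\ref{lem:moll}(a), because the added term is concave and non-negative.

Let $\Omega_\delta$ be the image of that interior under $p\mapsto\bar p$. For $x\in\Omega_\delta$, put
\[
u_\delta(x)=\max\{U^\delta(p):p\in\Delta_\delta,\ \bar p=x\}.
\]
The maximizer $p(x)$ is unique. It is interior, since the square root has infinite slope at zero. By the implicit function theorem, $u_\delta$ is smooth, and $-\nabla^2u_\delta(x)=(-\nabla^2U^\delta(p(x)))^\sharp$. So $u_\delta$ is concave, satisfies \eqref{eq:adm} on $\Omega_\delta$, and takes values in $[0,\underline\rho+\delta\sqrt N]$. As $\delta\to0$, the sets $\Omega_\delta$ exhaust $\Omega$, and a subsequence of $u_\delta$ converges locally uniformly. By Lemma~\ref{lem:moll}(b), the limit is the required function.\qed
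\end{proof}

The usual analysis of FTRL with a fixed learning rate multiplies the range of the regularizer by the worst variance of the estimates. For the best regularizer, this calculation is always tight within a factor $\sqrt2$.

\begin{corollary}
For a bounded convex $\psi$ on $\Omega$, let $D_\psi=\sup\psi-\inf\psi$, and let $Q_\psi$ be the essential supremum of $\Qw(x,\nabla^2\psi(x))$. Then, with the infimum taken over those $\psi$ for which $Q_\psi<\infty$,
\[
\rho\le\inf_\psi\sqrt{2D_\psi Q_\psi}\le\sqrt2\,\rho .
\]
\end{corollary}
\begin{proof}
For the second inequality, take $\psi=-u$ with $u$ optimal. For the first, let $c>\sup\psi$ and $u=\sqrt{2Q_\psi(c-\psi)}$. Then $-\nabla^2u\succeq(Q_\psi/u)\nabla^2\psi$ almost everywhere, so $u$ is admissible by Lemma~\ref{lem:prop}(a). Let $c$ decrease to $\sup\psi$.\qed
\end{proof}

\section{Least squares suffices under full bandit feedback}
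The optimal estimates of Theorem~\ref{thm:main} may be nonlinear. Under full bandit feedback, little is lost by using \eqref{eq:ls}. Define $\kappa(K)$ as in Definition~\ref{def:rho}, with $\Ww$ in place of $\Qw$. That is, $\kappa(K)$ is the infimum of $\sup u$ over concave $u\ge0$ such that
\[
\inf_{\lambda\in\Lambda(x)}\tr\bigl((-\nabla^2u(x))^{-1}\Sigma_\lambda^{-1}\bigr)\le u(x)\qquad\text{for almost every }x\in\Omega .
\]
Moving the mass of $\lambda$ to the vertices of $K$ only increases $\Sigma_\lambda$. So $\kappa$ depends on $K$ alone, and it is invariant under affine bijections.

\begin{theorem}\label{thm:bandit}
Assume full bandit feedback, and suppose that some $\ell_0\in\Lw$ has $v^\top\ell_0=\sigma$ for all $v\in\Sw$. Then
\[
\frac{\sigma\kappa(K)}\pi\le\lim_{T\to\infty}\frac{R_T^*}{\sqrt T}\le\sigma\kappa(K).
\]
For $\varepsilon\in(0,\frac12]$ and $T\ge(k(1+\kappa(K))/\varepsilon)^C$, FTRL with least-squares estimates and a suitable regularizer guarantees $R_T\le\sigma(\kappa(K)+\varepsilon)\sqrt T$.
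\end{theorem}
The hypothesis holds in the combinatorial setting, with $\sigma=m/2$. It also holds when the losses are all affine functions bounded by $1$ on a finite set. The theorem and the upper bound of \citet{BCK12} give $\kappa(K)=O(\sqrt{d\log N})$. For binary decision sets, the guarantee therefore applies once $T$ exceeds a fixed polynomial in $d/\varepsilon$.

\begin{proof}
Let $\sigma=1$. Since $\Qw\le\Ww$, we have $\rho\le\kappa$. We show by a Cram\'er--Rao argument that $\Ww\le\pi^2\Qw$. Then $\pi u$ is feasible for $\kappa$ whenever $u$ is admissible, so $\kappa\le\pi\rho$.

Let $\omega$ be smooth and compactly supported in $(-1,1)$, with $\int\omega^2=1$. The density $\chi=\omega^2$ has Fisher information at most $I_\omega=4\int\omega'^2$, and the infimum of $I_\omega$ is $\pi^2$. Take a scheme $(\lambda,g)$ at $x$ with finite cost $c$. For small $\theta\in\real^d$ and all $s$ in the support of $\chi$, the vector $s\ell_0+\theta$ belongs to $\Lw$. Its projection on $E$ is $\theta_E$, and it produces the feedback $s+v^\top\theta$. Thus
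\[
\sum_v\lambda_v\int g_v(y)\chi(y-v^\top\theta)\,dy=\theta_E .
\]
Let $c_v=-\int g_v\chi'$ for $v$ in the support of $\lambda$. Differentiating at $\theta=0$ gives $\sum_v\lambda_vc_vv^\top\theta=\theta_E$ for all $\theta$. The choice $\theta=\ell_0$ shows that $\sum_v\lambda_vc_v=0$. So $\sum_v\lambda_vc_v(v-x)^\top$ is the identity on $E$. By the matrix Cauchy--Schwarz inequality, $\Sigma_\lambda$ is invertible and $\sum_v\lambda_vc_vc_v^\top\succeq\Sigma_\lambda^{-1}$. Hence
\[
\Ww(x,M)\le\sum_v\lambda_v\|c_v\|_{M^{-1}}^2\le I_\omega\int\sum_v\lambda_v\|g_v(y)\|_{M^{-1}}^2\,\chi(y)\,dy\le I_\omega\,c ,
\]
where the last step uses the losses $y\ell_0$. This proves $\Ww\le\pi^2\Qw$.

For the algorithm, note that the proof of Lemma~\ref{lem:smooth} uses $\Qw$ only through the properties in Lemma~\ref{lem:prop}. So it applies to $\Ww$ and a nearly optimal $u$ for $\kappa$. In round $t$, take $\lambda\in\Lambda(x_t)$ with $\tr(M_t^{-1}\Sigma_\lambda^{-1})\le w(x_t)+2\alpha$. Sample from $\lambda'=(1-\gamma)\lambda+\gamma\lambda^0$, where $\lambda^0$ is the optimal design of \citet{KW60} for the vectors $(1,v)$, and use the estimate \eqref{eq:ls} for $\lambda'$ and its mean $x'$.

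We have $\Sigma_{\lambda'}\succeq(1-\gamma)\Sigma_\lambda$. Under $\lambda^0$ every vector $(1,v)$ has leverage at most $k+1$, so $\|v-x'\|^2_{\Sigma_{\lambda'}^{-1}}\le(k+1)/\gamma$. It follows that $\|\hl_t\|^2_{M_t^{-1}}\le\tr(M_t^{-1}\Sigma_{\lambda'}^{-1})(k+1)/\gamma$. So \eqref{eq:est} holds with $k+1$ in place of $N$, and the upper bound in the proof of Theorem~\ref{thm:main} goes through with this substitution.\qed
\end{proof}

\section{Sharp constants under semi-bandit feedback}
We now evaluate $\rho$ in the combinatorial setting with semi-bandit feedback. We discard the coordinates that no action uses. For a non-empty face $F$ of $K$, let $I_F$ be the set of coordinates that are not identically zero on $F$. Define
\[
\tau=\max_{x\in K}\sum_{i=1}^d\sqrt{x_i}\le\sqrt{md},\qquad r=\max_F\bigl(|I_F|-\dim F\bigr).
\]

\begin{theorem}\label{thm:semi}
In the combinatorial setting with semi-bandit feedback,
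\[
\tau-r\le\lim_{T\to\infty}\frac{R_T^*}{\sqrt T}\le\tau .
\]
In particular, the limit lies in
\begin{enumerate}
\item[(a)] $[\sqrt d-1,\ \sqrt d\,]$ for the $d$-armed bandit;
\item[(b)] $[\tau-m,\ \tau]$ for the bases of any matroid of rank $m$, where $\tau=\sqrt{md}$ if all $m$-subsets are allowed;
\item[(c)] $[m^{3/2}-2m,\ m^{3/2}]$ for the $m\times m$ permutation matrices.
\end{enumerate}
\end{theorem}
So the worst-case semi-bandit rate $\sqrt{mdT}$ has leading constant exactly $1$, in the limit $T\to\infty$ followed by $d/m\to\infty$.

\begin{proof}
We use the formula $\|z\|_{M^{-1}}^2=\max_{h\in E}\{2z^\top h-\|h\|_M^2\}$ in both directions.

For the upper bound, take $u(x)=\sum_i\sqrt{x_i}$, the potential used by \citet{AB10} and \citet{ABL14}. For $M=-\nabla^2u(x)$ the formula gives $M^{-1}\preceq\diag(4x_i^{3/2})$. The importance-weighted estimate $(v_i\ell_i/x_i)_i$, projected on $E$, thus has cost at most $\sum_i4x_i^{3/2}/(4x_i)=u(x)$. So $u$ is admissible and $\rho\le\tau$.

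For the lower bound, apply Lemma~\ref{lem:dual} with $\nu$ uniform on $\{\pm\frac12\}^d$ and $f=\sum_i\ell_iM^{-1}e_i/x_i$. Then $\Pi_vf=\sum_iv_i\ell_iM^{-1}e_i/x_i$, and we obtain
\begin{equation}\label{eq:diag}
\Qw(x,M)\ge\sum_{i=1}^d\frac{(M^{-1})_{ii}}{4x_i}.
\end{equation}
For each facet of $K$, take an affine function $s_j:K\to[0,1]$ that vanishes exactly on that facet. Fix $\var\epsilon>0$ and put
\[
w_\delta(x)=\sum_i\sqrt{x_i}+\delta\sum_j\log s_j(x)-r-\varepsilon .
\]
We claim that for all sufficiently small $\delta>0$,
\begin{equation}\label{eq:sub}
\Qw\bigl(x,-\nabla^2w_\delta(x)\bigr)\ge w_\delta(x)\qquad\text{for all }x\in\Omega .
\end{equation}
Otherwise there are violating points $x^\delta$ along a sequence $\delta\to0$. We may assume that they converge to a point $x$, which lies in the relative interior of some face $F$. Let $M_\delta=-\nabla^2w_\delta(x^\delta)$. If the $j$th facet contains $F$, then $s_j$ is constant in the directions parallel to $F$. The remaining values $s_j(x^\delta)$ stay away from zero. So on these directions, $M_\delta$ converges to the form $\sum_{i\in I_F}h_i^2/(4x_i^{3/2})$. Restricting $h$ to these directions in the formula above gives
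\[
\liminf_{\delta\to0}\,(M_\delta^{-1})_{ii}\ge4x_i^{3/2}\,\Gamma_{ii}\qquad(i\in I_F),
\]
where $\Gamma$ is an orthogonal projection of rank $\dim F$ in $\real^{I_F}$. By \eqref{eq:diag},
\[
\liminf_{\delta\to0}\Qw(x^\delta,M_\delta)\ge\sum_{i\in I_F}\sqrt{x_i}\,\Gamma_{ii}\ge\sum_i\sqrt{x_i}-\sum_{i\in I_F}(1-\Gamma_{ii})\ge\sum_i\sqrt{x_i}-r .
\]
But $\limsup w_\delta(x^\delta)\le\sum_i\sqrt{x_i}-r-\varepsilon$. This contradiction proves \eqref{eq:sub}.

Now let $u$ be any admissible function. The set $\{w_\delta\ge0\}$ is a compact subset of $\Omega$. By Lemma~\ref{lem:moll}(a), some mollification $\tilde u\ge0$ of $u$ satisfies \eqref{eq:adm} at every point of a neighborhood of this set. Suppose that $\tilde u-w_\delta$ has a negative minimum over the set, attained at $x$. Then $w_\delta(x)>0$, so $x$ is a local minimum and $-\nabla^2\tilde u(x)\preceq-\nabla^2w_\delta(x)$. Therefore
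\[
\tilde u(x)\ge\Qw\bigl(x,-\nabla^2\tilde u(x)\bigr)\ge\Qw\bigl(x,-\nabla^2w_\delta(x)\bigr)\ge w_\delta(x),
\]
a contradiction. Hence $\sup u\ge\sup w_\delta$. Letting $\delta\to0$ and then $\varepsilon\to0$ gives $\rho\ge\tau-r$.

It remains to bound $r$ in the examples. If $K=\{x\ge0:Ax=c\}$, then $|I_F|-\dim F$ is the rank of the columns of $A$ indexed by $I_F$. This gives $r\le1$ in (a) and $r\le2m$ in (c). Every face of a matroid base polytope is the base polytope of a matroid of the same rank, and its dimension is $d$ minus the number of connected components of that matroid \citep{FS05}. So $|I_F|-\dim F$ counts the components that are not loops, and $r\le m$ in (b). The explicit values of $\tau$ are attained at the point with all coordinates equal to $m/d$.\qed
\end{proof}

\subsection{Running time}
The constant $\tau$ can be attained efficiently. Run FTRL over $K$ with $\psi_t=-\beta_t\sum_i\sqrt{x_i}$, with no barrier and no smoothing. Let $x^0$ be the average of $d$ actions that together use all coordinates. Draw $V_t$ with mean $x'_t=(1-\gamma)x_t+\gamma x^0$, and set $\hl_{t,i}=V_{t,i}\ell_{t,i}/x'_{t,i}$.

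All coordinates of $x_t$ are positive. The numbers $z_i=2\hl_{t,i}\sqrt{x_{t,i}}/\beta_t$ satisfy $|z_i|\le\sqrt{2d/(\gamma\alpha T)}$, which is at most $\alpha$ once $T\ge(d/\alpha)^C$. By first-order optimality, \eqref{eq:stab} holds with ``$\le$''. Maximizing its right-hand side coordinate by coordinate bounds it by
\[
\sum_i\frac{2x_{t,i}^{3/2}\,\hl_{t,i}^2}{\beta_t(1+z_i)},
\quad\text{whose expectation is at most}\quad
\frac{\sum_i\sqrt{x_{t,i}}}{2\beta_t(1-\alpha)^2}.
\]
The telescoping argument of Theorem~\ref{thm:main} then gives $R_T\le(1+C\alpha)\tau\sqrt T$. Each round requires minimizing an explicit convex function over $K$ and writing a point of $K$ as a mixture of actions. Given a linear optimization oracle for $\Sw$, the ellipsoid method does both in time polynomial in $d$ and the number of bits of accuracy \citep{GLS88}.

\section{Conclusions and open problems}
We have determined the leading constant of the minimax regret for every finite decision set with linear feedback and symmetric losses, and shown that FTRL with unbiased estimates attains it. The characterization can be used in both directions. An admissible function yields an algorithm, and a function satisfying the reverse inequality \eqref{eq:sub}, and tending to $-\infty$ at the boundary, yields a lower bound against all algorithms.

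The result has three limitations. First, the lower bound is asymptotic in $T$, and we give no rate of convergence. Second, symmetry of the losses excludes non-negative losses on actions of unequal sizes. Third, the recursion \eqref{eq:rec} uses an environment that reacts to the learner's actions. Our upper bounds also hold against oblivious environments, but we do not know whether they are sharp there, even for the $d$-armed bandit.

The main remaining question concerns computation. The program defining $\rho$ is convex but infinite-dimensional, and we do not claim that Algorithm~\ref{alg:ftrl} is efficient in general. \citet{NB13} asked how much regret must be given up for efficiency. That question can now be put for each decision set separately: for which families can a nearly optimal admissible function be evaluated in polynomial time from an optimization oracle?

\end{document}
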